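# A Short Proof of the Revenue Guarantee for Unit Bundling in Multi-Unit Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fotakis, Soumalias and Patsilinakos bound the gap between the optimal expected welfare of a multi-unit auction and the revenue of the empirically best unit bundling mechanism, for sub-Gaussian decreasing marginal values. We give a short proof of their bound for every supply of at least two units. The constants are unchanged, and the sampling error loses its factor $\sqrt n$, where $n$ is the number of bidders. Apart from elementary probability, we use only the Dvoretzky–Kiefer–Wolfowitz inequality. The original statement has one symbol for standard deviations and sub-Gaussian parameters. We show that, when the two differ, its pricing term must be read with the latter. With variances the statement is false, and we repair it by one additive term. The repaired bound also covers a single unit.**

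## I. Introduction

Deferred-acceptance auctions, introduced by Milgrom and Segal [2] and extended to several levels of service by Gkatzelis, Markakis and Roughgarden [3], resist manipulation by coalitions of bidders. Fotakis, Soumalias and Patsilinakos [1] ask how much revenue such an auction can raise when the seller knows the bidders only through samples. Their main theorem [1, Theorem 6.1] concerns *unit bundling*, where every bidder receives one take-it-or-leave-it offer. It says that the offers that do best on the sample earn the optimal expected welfare, up to an allocation loss, a pricing loss and a sampling error.

The argument in [1], the only one we know, rests on three outside results. The sampling error comes from the delineability theorem of Balcan, Sandholm and Vitercik [4] and from Pollard's pseudo-dimension bound [5]. The pricing loss comes from an inequality of Muñoz Medina and Vassilvitskii [6], which they prove by duality for an optimization problem in $L^2[0,1]$. The allocation loss is bounded by following a random sequence of exchanges. That step has a gap: it bounds the expectation of a positive part by the positive part of an expectation, and its conclusion, [1, (C)], is false (Example 6.1).

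This note replaces each of the three steps by a direct calculation and closes the gap. No result of [1], [4], [5] or [6] is used.

### A. The setting

A seller has $m$ identical units for $n\ge2$ bidders. Marginal values are nonnegative, decreasing, independent and sub-Gaussian, and their parameters $\sigma_{i,j}$ are ordered in the same way as their means.

One point in the statement needs care. The pricing loss in [1] involves a quantity defined by
$$\widetilde\sigma_i^2=\sum_j \operatorname{Var}(F_{i,j})=\sum_j\sigma_{i,j}^2 .$$
For general sub-Gaussian laws these two sums differ, so we treat both.

- With the second sum, we prove the stated inequality for all $m\ge2$ (Theorem 5.1). This includes every multi-unit instance in which the two sums agree.
- With the first sum, the inequality is false for every $m$. It becomes true after subtracting the largest sub-Gaussian parameter once (Section VI).

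For a single item, $m=1$, we obtain only the version with this extra term. We do not decide whether it can be dropped there when the second sum is used.

### B. The main ideas

We keep the two-part plan of [1], which passes through the best allocation that is fixed in advance.

The first part compares revenue with the welfare of that allocation. Revenue depends only on $nm$ one-dimensional distribution functions, so it suffices to estimate these. Cai and Daskalakis [7] also learn auctions through the Dvoretzky–Kiefer–Wolfowitz inequality, and [4] exploits additive revenue under product distributions. To price a bundle, we compare its value with an equal-revenue distribution, as in [6] and Tamuz [8]. We then apply Jensen's inequality once, in the form familiar from the Donsker–Varadhan variational formula. This gives the required pricing loss with something to spare.

The second part compares the fixed allocation with the optimal one. We pair exchanged units by rank, as [1] does, but first replace each value by a deterministic threshold plus an overshoot. This device for bounding maxima goes back to Lai and Robbins [9]; see also [10]. The thresholds produce the allocation loss of [1], and what was spared in the first part pays for the overshoots.

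## II. Preliminaries

Logarithms are natural, and $x^+=\max\{x,0\}$. A random variable $X$ is *$\sigma$-sub-Gaussian* if $\mathbb E e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

Bidder $i$ has marginal values $v_{i,1}\ge\dots\ge v_{i,m}\ge0$, and values $s$ units at $V_i(s)=\sum_{j\le s}v_{i,j}$. The $nm$ marginal values are independent, with joint law $F$. As in [1], we assume that they can be listed as $X_1,\dots,X_{nm}$, where $X_k$ has mean $\mu_k$ and is $\sigma_k$-sub-Gaussian, and
$$\mu_1\ge\dots\ge\mu_{nm},\qquad \sigma_1\ge\dots\ge\sigma_{nm}\ge 0 .$$
No densities are needed.

The optimal expected welfare $\mathrm{SW}_F(\mathrm{VCG})$ is the expected sum of the $m$ largest $X_k$. The *a priori optimal mechanism* $\mathcal A$ gives bidder $i$ a fixed number $s_i=|J_i|$ of units, where $J_i$ is the set of indices $k\le m$ that belong to her. Put
$$B_i=\sum_{k\in J_i}\mu_k,\qquad \widetilde\sigma_i^2=\sum_{k\in J_i}\sigma_k^2 .$$
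The sum $\sum_{k\in J_i}X_k$ is at most $V_i(s_i)$ and has the same mean, so the two agree almost surely. Hence $V_i(s_i)$ has mean $B_i$ and, by independence, is $\widetilde\sigma_i$-sub-Gaussian. Also $\mathrm{SW}_F(\mathcal A)=\sum_iB_i$.

The allocation loss of [1] is
$$G=\sum_{j=1}^m\big(\mu_{m+j}-\mu_{m+1-j}+a\sigma_{m+j}+b\sigma_1\big)^+,$$
where $a=\sqrt{2\log((n-1)m)}$ and $b=\sqrt{2\log m}$.

We cite one result.

**Theorem 2.1** (Dvoretzky–Kiefer–Wolfowitz, with Massart's constant [11]): Let $\mathbb P_N$ be the empirical law of $N$ independent copies of a real random variable $V$. For every $\eta>0$, with probability at least $1-2e^{-2N\eta^2}$,
$$\sup_p\big|\mathbb P_N[V\ge p]-\mathbb P[V\ge p]\big|\le\eta .$$

## III. Unit Bundling – Samples and Prices

This section is the first part of the proof. The mechanisms under study are the following.

> **Algorithm 1** A mechanism of the class $\mathcal{UB}$ [1]
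>
> 1: Before seeing any bid, fix integer sizes $t_1,\dots,t_n\ge0$ with $\sum_i t_i\le m$, and prices $p_1,\dots,p_n\ge0$.
>
> 2: If $V_i(t_i)\ge p_i$, bidder $i$ gets $t_i$ units and pays $p_i$. Otherwise she gets and pays nothing.

Truthful bidding is optimal for each bidder, and nobody else's bid affects her outcome. These mechanisms are therefore weakly group-strategyproof.

Write $\mathrm{Rev}_F$ for expected revenue. Let $\widehat{\mathcal M}$ be any member of $\mathcal{UB}$ with the highest average revenue on a sample $S\sim F^N$. As in [1], $U$ is the supremum of the revenue over $\mathcal{UB}$ and over the support of $F$. We assume $U<\infty$, since otherwise both the bound of [1] and ours are vacuous.

### A. Bounding the sampling error

**Lemma 3.1:** Let $0<\delta<1$ and $\epsilon_N=U\sqrt{2\log(2nm/\delta)/N}$. With probability at least $1-\delta$,
$$\mathrm{Rev}_F(\widehat{\mathcal M})\ge\sup_{\mathcal M\in\mathcal{UB}}\mathrm{Rev}_F(\mathcal M)-\epsilon_N .$$

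*Proof.* Apply Theorem 2.1 to each of the $nm$ variables $V_i(s)$, $1\le s\le m$, with $\eta=\sqrt{\log(2nm/\delta)/(2N)}$. All the estimates hold together with probability at least $1-\delta$. Moreover, almost surely no sampled value of $V_i(s)$ lies in the ray $\{p:\mathbb P[V_i(s)\ge p]=0\}$, since that ray has probability zero.

Now take any mechanism in $\mathcal{UB}$. Its expected revenue is $\sum_ip_i\,\mathbb P[V_i(t_i)\ge p_i]$, and its average revenue is the same sum with $\mathbb P_N$. Only bidders who accept with positive probability contribute to either sum. By independence, with positive probability they all accept at once, so their prices total at most $U$. The two sums thus differ by at most $\eta U$. Applying this to $\widehat{\mathcal M}$ and to a competitor loses at most $2\eta U=\epsilon_N$. □

### B. Bounding the pricing loss

**Lemma 3.2:** Let $V\ge0$ be $\sigma$-sub-Gaussian with mean $B$, and let $R=\sup_{p\ge0}p\,\mathbb P[V\ge p]$. Then $B-R\le(3B\sigma^2)^{1/3}$. If $B>\sigma/3$, then
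$$B-R\le(3B\sigma^2)^{1/3}-\tfrac25\sigma .$$

*Proof.* If $\sigma=0$, then $R=B$. Otherwise rescale so that $\sigma=1$, and put $w=(3B)^{1/3}$. If $B\le1/3$, then $B-R\le w^3/3\le w$. So assume $w>1$, and put $y=1-w^{-2}$.

Since $\mathbb P[V\ge p]\le R/p$ for all $p>0$, the variable $V$ is stochastically dominated by $R/u$ with $u$ uniform on $(0,1)$. The probability density $f(u)=w^2u^{w^2-1}$ on $(0,1)$ satisfies
$$\int_0^1\frac{f(u)}u\,du=\frac1y,\qquad\int_0^1f(u)\log f(u)\,du=2\log w-y .$$
For $\lambda>0$, the sub-Gaussian bound, the domination, and Jensen's inequality for the density $f$ give in turn
$$\frac{\lambda^2}2-\lambda B\ \ge\ \log\mathbb Ee^{-\lambda V}\ \ge\ \log\int_0^1\frac{e^{-\lambda R/u}}{f(u)}\,f(u)\,du\ \ge\ -\frac{\lambda R}y-2\log w+y .$$
At $\lambda=3y/2$ this reads $yB-R\le\frac43\log w+\frac1{12}y(9y-8)$. Adding $(1-y)B=w/3$ and rearranging,
$$w-(B-R)\ \ge\ \tfrac23(w-2\log w)-\tfrac1{12}\,y(9y-8).$$
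If $w\le3$, then $y\le8/9$, and the right side is at least $\frac23(2-2\log2)>\frac25$. If $w>3$, it is at least $\frac23(3-2\log3)-\frac1{12}>\frac25$. □

## IV. Bounding the Welfare Lost by $\mathcal A$

The second part of the proof starts with the expected overshoot of one variable.

**Lemma 4.1:** If $Z$ is $\sigma$-sub-Gaussian with mean zero and $K\ge2$, then
$$\mathbb E\big(Z-\sigma\sqrt{2\log K}\big)^+\le\frac{\sigma}{4K}.$$

*Proof.* We may take $\sigma=1$. Let $c=\sqrt{2\log K}$ and $\lambda=c+\frac12>1.67$. From $x^+\le e^{\lambda x-1}/\lambda$ we get
$$\mathbb E(Z-c)^+\le\frac{e^{\lambda^2/2-\lambda c-1}}{\lambda}=\frac{e^{-7/8}}{\lambda K}<\frac{0.417}{1.67\,K}<\frac1{4K}.\qquad\square$$

**Lemma 4.2:** Let $m\ge2$ and $\bar\sigma=\frac1m\sum_{k\le m}\sigma_k$. Then
$$\mathrm{SW}_F(\mathrm{VCG})-\mathrm{SW}_F(\mathcal A)\le G+\tfrac12\bar\sigma-(b\sigma_1-\mu_m)^+ .$$

*Proof.* Define floors $g_k=(\mu_k-b\sigma_1)^+$ for $k\le m$ and ceilings $h_k=\mu_k+a\sigma_k$ for $k>m$. Both sequences are nonincreasing.

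Fix a valuation profile. An optimal set $T$ of $m$ indices arises from $\{1,\dots,m\}$ by removing some $l_1>\dots>l_r$ and inserting some $k_1<\dots<k_r$, all larger than $m$. Since $k_j\ge m+j$ and $l_j\le m+1-j$, we have $h_{k_j}-g_{l_j}\le h_{m+j}-g_{m+1-j}$. Therefore
$$\sum_{k\in T}X_k-\sum_{k\le m}X_k\ \le\ \sum_{j=1}^m(h_{m+j}-g_{m+1-j})^++\sum_{k>m}(X_k-h_k)^++\sum_{k\le m}(g_k-X_k)^+ .$$
The right side does not involve $T$. We take expectations and bound its three sums.

- The first is at most $G$, term by term. If $\mu_m<b\sigma_1$, then $g_m=0$, and the term $j=1$ is smaller than its counterpart in $G$ by exactly $b\sigma_1-\mu_m$. So this sum is at most $G-(b\sigma_1-\mu_m)^+$.
- By Lemma 4.1 with $K=(n-1)m$, the second has mean at most $\sigma_{m+1}/4\le\bar\sigma/4$.
- Since $X_k\ge0$ and $\sigma_k\le\sigma_1$, we have $(g_k-X_k)^+\le(\mu_k-X_k-b\sigma_k)^+$. By Lemma 4.1 with $K=m$, the third has mean at most $\bar\sigma/4$. □

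## V. Combining the Two Parts

**Theorem 5.1:** In the setting of Section II, let $n,m\ge2$ and $0<\delta<1$. With probability at least $1-\delta$ over $S\sim F^N$,
$$\begin{aligned}\mathrm{Rev}_F(\widehat{\mathcal M})\ \ge\ &\mathrm{SW}_F(\mathrm{VCG})\\&-\sum_{j=1}^m\Big(\mu_{m+j}-\mu_{m+1-j}+\sigma_{m+j}\sqrt{2\log((n-1)m)}+\sigma_1\sqrt{2\log m}\Big)^+\\&-\sum_{i=1}^n(3B_i)^{1/3}\widetilde\sigma_i^{2/3}\ -\ U\sqrt{\frac{2\log(2nm/\delta)}N}.\end{aligned}$$

*Proof.* Let $R_i=\sup_pp\,\mathbb P[V_i(s_i)\ge p]$ and $P=\sum_i(3B_i\widetilde\sigma_i^2)^{1/3}$. The sizes $s_i$ are feasible, so Lemma 3.1 gives $\mathrm{Rev}_F(\widehat{\mathcal M})\ge\sum_iR_i-\epsilon_N$ with probability at least $1-\delta$. It remains to show
$$\sum_iR_i\ge\mathrm{SW}_F(\mathrm{VCG})-G-P.\tag{1}$$

Suppose first that $\mu_m\le\sigma_1/2$. As $b>1$, we have $b\sigma_1-\mu_m\ge\bar\sigma/2$, so Lemma 4.2 gives $\sum_iB_i\ge\mathrm{SW}_F(\mathrm{VCG})-G$. The first bound of Lemma 3.2 now yields (1).

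Otherwise, every bidder with $s_i\ge1$ has $B_i>s_i\sigma_1/2\ge\widetilde\sigma_i/2$, so the second bound of Lemma 3.2 applies to her. Bidders with $s_i=0$ contribute nothing. Since $\sum_i\widetilde\sigma_i\ge(\sum_{k\le m}\sigma_k^2)^{1/2}\ge\sqrt2\,\bar\sigma$,
$$\sum_iR_i\ \ge\ \sum_iB_i-P+\tfrac{2\sqrt2}5\,\bar\sigma\ \ge\ \mathrm{SW}_F(\mathcal A)+\tfrac12\bar\sigma-P .$$
Lemma 4.2 again yields (1). □

*Remark:* The sampling error in [1, Theorem 6.1] is $O\big(U\sqrt{n\log(nm)/N}+U\sqrt{\log(1/\delta)/N}\big)$, and its other terms are those above. Theorem 5.1 therefore implies that bound. It also shows that $\lceil2\epsilon^{-2}\log(2nm/\delta)\rceil$ samples give sampling error at most $\epsilon U$, a number logarithmic in both $n$ and $m$.

## VI. Variances and the Single-Item Case

Theorem 5.1 does not depend on this section. Here we examine the statement of [1] when $\widetilde\sigma_i^2$ is taken to mean $\operatorname{Var}V_i(s_i)$.

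### A. Two counterexamples

In both examples the values are bounded, so the sampling error vanishes as $N\to\infty$.

**Example 6.1:** Let $n=2$ and $m=1$. Let the two values be i.i.d. on $[1,2]$, with $\mathbb P[X\ge p]=1/p$ there. Then $G=0$, whatever meaning is given to $\sigma_k$. Integration gives
$$\mathbb EX=1+\log2,\qquad\mathbb EX^2=3,\qquad\mathrm{SW}_F(\mathrm{VCG})=\tfrac12+2\log2>1.886 .$$
Thus $\mathrm{SW}_F(\mathcal A)<\mathrm{SW}_F(\mathrm{VCG})-G$, contrary to [1, (C)]. Furthermore $(3\,\mathbb EX\operatorname{Var}X)^{1/3}<0.88$, so the variance reading promises revenue above $1.006-o(1)$. But no mechanism in $\mathcal{UB}$ earns more than $1$ in expectation. The violation is strict, so it persists for nearby laws with a continuous positive density on $[1,2]$.

**Example 6.2:** Let $m\ge1$ be arbitrary and $n=m+1$, and let only each bidder's first marginal value be nonzero. Take every $\sigma_k$ to be the least valid sub-Gaussian parameter. Fix an integer $L>(a+b)^2$, and put $\sigma=\sqrt L/2$ and $c=L/2+(a+b)\sigma<L$.

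The last bidder's value is $\mathrm{Binomial}(L,\frac12)$, whose least parameter is $\sigma$. Each other bidder's value is $c+t\cdot\mathrm{Bernoulli}(q)$, with $t>0$ chosen so that its least parameter is also $\sigma$. The ordering assumption holds, and $G=0$.

Chernoff's bound gives $q\le e^{-t^2(1-q)^2/(2\sigma^2)}$. Hence $t^2q\to0$ as $q\to0$, and the pricing loss computed from variances tends to zero. On the other hand, moving bidder 1's unit to the last bidder when their values are $c$ and $L$ shows that
$$\mathrm{SW}_F(\mathrm{VCG})-\mathrm{SW}_F(\mathcal A)\ge(1-q)\,2^{-L}(L-c).$$
No mechanism in $\mathcal{UB}$ has expected revenue above $\mathrm{SW}_F(\mathcal A)$. So the variance reading fails for small $q$.

### B. A corrected bound

**Proposition 6.3:** In the setting of Section II, for all $n\ge2$ and $m\ge1$, with probability at least $1-\delta$,
$$\mathrm{Rev}_F(\widehat{\mathcal M})\ge\mathrm{SW}_F(\mathrm{VCG})-G-\sigma_1-\sum_{i=1}^n\big(3B_i\operatorname{Var}V_i(s_i)\big)^{1/3}-\epsilon_N .$$

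*Proof.* A centered $\sigma$-sub-Gaussian variable $Z$ has variance at most $\sigma^2$, so $\mathbb EZ^+=\frac12\mathbb E|Z|\le\sigma/2$. Thus Lemma 4.1 holds for all integers $K\ge1$ with $2K$ in place of $4K$. The proof of Lemma 4.2 then gives $\mathrm{SW}_F(\mathrm{VCG})-\mathrm{SW}_F(\mathcal A)\le G+\sigma_1$.

Next take $V$, $B$ and $R$ as in Lemma 3.2, with $B>0$ (the case $B=0$ is trivial). Markov's inequality gives $R\le B$. For $R<p\le B$ we have $\mathbb P[V<p]\ge1-R/p\ge(p-R)/B$, so
$$\operatorname{Var}V\ \ge\ \mathbb E\big[((B-V)^+)^2\big]=\int_0^B2(B-p)\,\mathbb P[V<p]\,dp\ \ge\ \frac2B\int_R^B(B-p)(p-R)\,dp=\frac{(B-R)^3}{3B}.$$
This reproves the inequality that [1] takes from [6]. Apply it to each $V_i(s_i)$, sum over the bidders, and use Lemma 3.1. □

## VII. References

1) D. Fotakis, E. Soumalias and P. Patsilinakos. Working Paper on Revenue Maximization in Generalized Deferred-Acceptance Auctions. National Technical University of Athens.
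2) P. Milgrom and I. Segal. Deferred-acceptance auctions and radio spectrum reallocation. EC 2014.
3) V. Gkatzelis, E. Markakis and T. Roughgarden. Deferred-acceptance auctions for multiple levels of service. EC 2017.
4) M.-F. Balcan, T. Sandholm and E. Vitercik. A general theory of sample complexity for multi-item profit maximization. EC 2018. Extended version: arXiv:1705.00243.
5) D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.
6) A. Muñoz Medina and S. Vassilvitskii. Revenue optimization with approximate bid predictions. NIPS 2017. arXiv:1706.04732.
7) Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. FOCS 2017. arXiv:1709.00228.
8) O. Tamuz. A lower bound on seller revenue in single buyer monopoly auctions. arXiv:1204.5551, 2012.
9) T. L. Lai and H. Robbins. A class of dependent random variables and their maxima. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 42 (1978), 89–111.
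10) D. Bertsimas, K. Natarajan and C.-P. Teo. Tight bounds on expected order statistics. *Probability in the Engineering and Informational Sciences* 20 (2006), 667–686.
11) P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18 (1990), 1269–1283.
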